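# A $\sqrt k$ Barrier for Gradient Descent in Balanced Separable Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many steps unregularized gradient descent (GD) needs to learn $k$ equally frequent, linearly separable classes with the cross-entropy loss. The risk bound of Schliserman and Koren (2025) depends on $k$ only through logarithms. However, the margin is at most $2/\sqrt k$ when all classes occur, so that bound requires $\Omega(k)$ steps. We determine the correct exponent for margins within polylogarithmic factors of the largest possible. We show that $\tilde O(\sqrt k)$ steps always suffice. Our main result is a nearly matching lower bound: for every $\epsilon>0$ there is a single balanced distribution on which GD, with any constant step size, has risk at least $(1-\epsilon)\log k$ throughout its first $k^{1/2-\epsilon}$ steps. A row-normalized gradient method learns the same distribution in polylogarithmically many steps. The proof builds a cascade of classes that concentrates the predicted probability on fewer and fewer labels, until one step throws GD into a lasting oscillation.

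## 1 Introduction

Gradient descent generalizes on separable data without explicit regularization. For binary labels this is known both asymptotically (Soudry et al., 2018) and through tight finite-time bounds (Shamir, 2021; Schliserman and Koren, 2023).

Schliserman and Koren (2025) extended the finite-time theory to $k$ classes. For exponentially tailed losses whose template is smooth in $L_p$, they bound the risk after $T$ steps on $n$ examples by $\tilde O(k^{2/p}/(\gamma^2\min\{T,n\}))$. Here $\gamma$ is the margin of a separator of unit Frobenius norm. They prove a matching lower bound for $p=2$. For cross-entropy, where $p=\infty$, the bound becomes

$$\tilde O\left(\frac1{\gamma^2T}+\frac1{\gamma^2n}\right),\tag{1}$$

as in the binary case.

Their hard distributions use only one of the $k$ labels. At the opposite extreme, when all labels are equally frequent, $1/\gamma^2\ge k/4$. Then (1) asks for at least order $k$ passes over the data. There is reason to hope for much less. The Hessian has norm at most $1/k$ at initialization, and $O(1/k)$ wherever the predicted class frequencies are close to the true ones. This suggests a step size of order $k$ and a number of steps that is essentially independent of $k$.

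We show that the truth lies halfway between these two estimates. On balanced data with nearly maximal margin, the number of steps required by (1) can be reduced by a factor of $\sqrt k$, and by no higher power of $k$.

### 1.1 Summary of Contributions

- **Upper bound (Theorem 1).** On every balanced distribution, GD with a suitable step size has risk $\tilde O(1/(\gamma^2k^{3/4}\sqrt T)+1/(\gamma^2n))$ for $T\ge16\sqrt k$. If $\gamma=\tilde\Omega(k^{-1/2})$, then $\tilde O(\sqrt k)$ steps suffice.
- **Lower bound (Theorem 2).** For every $\epsilon>0$, one balanced distribution with $\gamma=\tilde\Omega(k^{-1/2})$ defeats all constant step sizes at once for $k^{1/2-\epsilon}$ steps. The result holds for i.i.d. samples of polynomial size and also bounds the classification error.
- **Separation (Section 5).** On that distribution, normalizing the gradient of each class gives a polynomial speedup in $k$, although there is no class imbalance.

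### 1.2 Additional related work

**Risk bounds and large step sizes.** The closest work is Schliserman and Koren (2025), whose setting and uniform convergence theorem we use. Wu et al. (2024) showed that large steps accelerate binary logistic regression. For multiclass cross-entropy, Emmanouilidis et al. (2026) prove the rate $\tilde O((1+\eta^2)/(\gamma^2\eta T))$ for SGD with step size $\eta$. Musat and Boumal (2026) prove the rate $O(1/(\gamma^4T^2))$ for GD once $T\gtrsim(n+\log k)/\gamma^2$, and reach any accuracy in $O(n/\gamma^2)$ steps. All of these guarantees require $\Omega(1/\gamma^2)=\Omega(k)$ steps on balanced data.

**Many classes.** Kunstner et al. (2024) relate the Hessian block of a class to its predicted frequency, and attribute the slowness of GD to heavy-tailed class imbalance. Kunstner and Bach (2025) and Benhaim et al. (2026) derive scaling laws that compare GD with sign descent. Tsiolis et al. (2026) analyze gradient flow and SGD on mixtures with orthogonal means. We know of no earlier worst-case determination of the dependence on $k$ for balanced labels.

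**Tools.** We use the local stability of the logistic Hessian (Bach, 2010) and the nonexpansiveness of small gradient steps (as in Hardt et al., 2016). Cycles of large-step GD on non-separable logistic regression appear in Meng et al. (2024), and our oscillation is of a similar kind. To our knowledge, the cascade that triggers it is new.

## 2 Problem Setup

Examples $(x,y)\in\mathbb R^d\times[k]$ are drawn from a distribution $\mathcal D$ with $\|x\|\le1$. We call $\mathcal D$ *balanced* if $y$ is uniform. The $j$th row of a matrix $W$ is denoted $W^j$.

**Assumption 1 (Separability).** Some $W_*$ with $\|W_*\|_F\le1$ satisfies $\langle W_*^y-W_*^j,x\rangle\ge\gamma$ for all $j\ne y$, almost surely.

The squared norms of the two shortest rows of $W_*$ sum to at most $2/k$. Their difference therefore has norm at most $2/\sqrt k$, so every balanced distribution has $\gamma\le2/\sqrt k$.

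### 2.1 The Loss

The *logit* of label $j$ is $\langle W^j,x\rangle$. Let $P_j(x)$ be the softmax probabilities of the logits. The loss is $-\log P_y(x)$. We write $L$ for the population risk, $\hat L$ for the empirical risk on $n$ i.i.d. examples, $\hat{\mathbb E}$ for the sample average, and $\operatorname{err}$ for the population classification error.

The second derivative of the loss in direction $V$ is the variance of $\langle V^j,x\rangle$ under $j\sim P(x)$. Hence

$$\|\nabla^2L\|\le\max_j\big\|\mathbb E[P_j(x)xx^\top]\big\|,\tag{2}$$

and likewise for $\hat L$.

### 2.2 Unregularized Gradient Descent

GD starts at $W_0=0$ and iterates $W_{t+1}=W_t-\eta\nabla\hat L(W_t)$ with a constant step size $\eta$. The notation $\tilde O$ hides polylogarithmic factors in $k,n,T$ and $1/\gamma$.

## 3 Risk Bounds for GD on Balanced Classes

**Theorem 1.** *Let $\mathcal D$ be balanced with margin $\gamma$. Let $n\ge6k\log(2k)$, $T\ge16\sqrt k$ and $\eta=(k/2)^{3/4}/(4\sqrt T)$. With probability at least $1-1/k$,*

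$$L(W_T)=\tilde O\left(\frac1{\gamma^2k^{3/4}\sqrt T}+\frac1{\gamma^2n}\right).$$

### 3.1 Implications of Balance on Optimization

Let $\bar P_j=\hat{\mathbb E}P_j(x)$ be the predicted frequency of label $j$. By (2), the curvature is at most $\max_j\bar P_j$. The first lemma shows that a label can be heavily over-predicted only if its row of the gradient is large. Both lemmas are proved in Appendix A.

**Lemma 1.** *Suppose that every label has sample frequency at most $\pi$, and that the rows of $W$ sum to zero. Then $G=\nabla\hat L(W)$ satisfies*

$$\langle G^j,W^j\rangle\ge\bar P_j\log(k\bar P_j)-\pi\|W^j\|.$$

The whole gradient has norm at most $\sqrt\pi$ at initialization, and small steps do not increase it. Together with Lemma 1, this permits a step size of roughly $1/\sqrt\pi$.

**Lemma 2.** *Suppose that every label has sample frequency at most $\pi\le1$. Let $T\ge16/\sqrt\pi$ and $\eta=1/(4\pi^{3/4}\sqrt T)$. Then for every $W^\circ$,*

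$$\hat L(W_T)+\frac{\|W_T-W^\circ\|_F^2}{2\eta T}\le\hat L(W^\circ)+\frac{\|W^\circ\|_F^2}{2\eta T}.$$

### 3.2 Proof of Theorem 1

We use the uniform convergence theorem of Schliserman and Koren (2025, Section 3.1). For cross-entropy, it states that with probability at least $1-1/(2k)$, every $W$ with $\|W\|_F\le B$ satisfies

$$L(W)=\tilde O\big(\hat L(W)+(B+1)^2/n\big).\tag{3}$$

Here we have used that the loss is at most $\log k+2B$ on this ball.

By a Chernoff bound, all sample frequencies are at most $\pi=2/k$, except with probability $k e^{-n/(3k)}\le1/(4k)$. Take $W^\circ=\gamma^{-1}\log(k^2T)W_*$, so that $\hat L(W^\circ)\le1/(kT)\le1/(\eta T)$. Lemma 2 gives $\hat L(W_T)=\tilde O(1/(\gamma^2\eta T))$ and $\|W_T\|_F\le2\gamma^{-1}\log(k^2T)+\sqrt2$. Now apply (3). ∎

## 4 Tightness of the Square-Root Rate

**Theorem 2.** *For every $\epsilon\in(0,1/4)$ there are $C$ and $k_0$ such that, for every $k\ge k_0$, some balanced distribution with margin $\gamma\ge1/(\sqrt k\log^Ck)$ has the following property. If $n\ge k^{14}$, then with probability at least $1-1/k$, simultaneously for all $\eta>0$ and all $1\le T\le k^{1/2-\epsilon}$,*

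$$L(W_T)\ge(1-\epsilon)\log k\qquad\text{and}\qquad\operatorname{err}(W_T)\ge\frac1{7\log k}.\tag{4}$$

The zero predictor has risk $\log k$, so GD makes essentially no progress on the risk. We have not optimized the exponent $14$.

The distribution is defined in Appendix B.1. It comes with a rescaled step size $h=\eta/(k\operatorname{polylog}k)$ and a time horizon $\tau_*=\operatorname{polylog}k$. Call a sample *typical* if its empirical distribution is within $k^{-5}$ of $\mathcal D$ in $\ell_1$. The theorem follows from two lemmas.

**Lemma 3.** *On a typical sample, (4) holds if $T=1$ or $0<hT\le2\tau_*$.*

**Lemma 4.** *On a typical sample, (4) holds if $2\le T\le k^{1/2-\epsilon}$ and $hT>2\tau_*$.*

We sketch the ideas here and give full proofs in Appendix B. The label is revealed only by a weak feature, which has no useful effect before time $hT=2\tau_*$. This gives Lemma 3. To pass that time within the budget, GD needs $h\ge k^{-1/2+\epsilon}$. We must show that such a step size is unstable, even though it is far below the initial stability threshold.

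We arrange some of the labels in a forest with branching factor $\theta^{-2}$, where $\theta=1/\operatorname{polylog}k$. Each node has a set of examples on which its logit is high but is at first exceeded by the logits of its descendants. These examples therefore exert almost no force on it. When the logits of its children fall, the node inherits their probability mass and starts to move.

The examples are spread over the coordinates of $\theta^{-2}$ children, so their average has norm of order $\theta$. A node can thus carry $\theta^{-2}$ times the mass of a child while moving about $1/\theta$ times as fast. We use this motion first to raise its logit on its parent's examples and then to lower it, which repeats the process one level up.

With almost $k$ leaves, the roots move almost $\sqrt k$ times as fast as the leaves. Their logits then fall by much more than $\log k$ in one step. This suddenly uncovers one last pair of labels, and GD overshoots into an oscillation of amplitude about $\eta$.

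## 5 Examples

The short proofs for this section are in Appendix C.

### 5.1 Nearly maximal margin

**Corollary 1.** *Consider balanced distributions with $\gamma\ge1/(\sqrt k\log^Ck)$ and samples of size $n=k^{14}$. For every fixed $C$, GD with a suitable constant step size reaches risk $1/\log^2k$ in $\tilde O(\sqrt k)$ steps, with high probability. For every $\epsilon>0$ there is a $C$ for which $k^{1/2-\epsilon}$ steps do not suffice, with any step size.*

In particular, balance does not allow the first term of (1) to be replaced by $1/(k^a\gamma^2T)$ for any $a>1/2$.

### 5.2 Row-normalized gradients

**Corollary 2.** *On the distribution of Theorem 2, let $s=2\log k/(\gamma\sqrt k)$, $G_t=\nabla\hat L(W_t)$, and*

$$W_{t+1}^j=\frac t{t+2}W_t^j-\frac{2s}{t+2}\,\frac{G_t^j}{\|G_t^j\|},$$

*with $0/0=0$. Then $L(W_T)=\tilde O(1/T+1/k+k/n)$ with probability at least $1-1/k$.*

The barrier is therefore a property of constant-step GD. We make no claim about step-size schedules or momentum, or about the optimal dependence on the target accuracy in Theorem 1.

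## A Proofs for Section 3

**Proof of Lemma 1.** The logits sum to zero, so their exponentials sum to at least $k$. Hence $\langle W^j,x\rangle\ge\log(kP_j(x))$. Since $G^j=\hat{\mathbb E}[(P_j-1_{y=j})x]$,

$$\langle G^j,W^j\rangle\ge\hat{\mathbb E}[P_j\log(kP_j)]-\pi\|W^j\|.$$

Jensen's inequality completes the proof. ∎

**Proof of Lemma 2.** Put $r=\eta\pi T\ge1$, so that $\eta=1/(16r\sqrt\pi)$. Note that $\pi\ge1/k$ and that the rows of every iterate sum to zero. Write $G_t=\nabla\hat L(W_t)$. We prove by induction on $t\le T$ that

$$\|G_t\|_F\le\sqrt\pi\qquad\text{and}\qquad\|W_t^j\|\le1+3\eta\pi t\le4r.$$

The matrix $-G_0$ is an orthogonal projection of $\hat{\mathbb E}[e_yx^\top]$. The squared norm of the latter is at most the sum of the squared class frequencies, which is at most $\pi$. This proves the case $t=0$.

Assume the claim at some $t<T$. Either $\bar P_j\le e/k$, or Lemma 1 gives $\bar P_j\le4r(\sqrt\pi+\pi)$. In both cases $\bar P_j\le8r\sqrt\pi$.

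During the next step every logit moves by at most $\eta\sqrt\pi\le1/16$, so each probability at most doubles. By (2), the Hessian has norm at most $1/\eta$ along the step. Thus $G_{t+1}=(I-\eta Q)G_t$ for an operator $0\preceq Q\preceq I/\eta$, and $\|G_{t+1}\|_F\le\|G_t\|_F$.

Next, $\eta\|G_t^j\|\le1$ and $\|G_t^j\|\le\bar P_j+\pi$. By Lemma 1 and the inequality $u-2u\log(ku)\le2/k$,

$$\begin{aligned}\|W_{t+1}^j\|^2&\le\|W_t^j\|^2+2\eta\pi\|W_t^j\|+\eta\big(\pi+\bar P_j-2\bar P_j\log(k\bar P_j)\big)\\&\le\|W_t^j\|^2+2\eta\pi\|W_t^j\|+3\eta\pi\\&\le\big(1+3\eta\pi(t+1)\big)^2.\end{aligned}$$

This closes the induction.

The Hessian bound along each step gives $\hat L(W_{t+1})\le\hat L(W_t)-\frac\eta2\|G_t\|_F^2$. By convexity,

$$2\eta\big(\hat L(W_{t+1})-\hat L(W^\circ)\big)\le\|W_t-W^\circ\|_F^2-\|W_{t+1}-W^\circ\|_F^2.$$

Sum over $t$ and use that $\hat L(W_t)$ is nonincreasing. ∎

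## B Proofs for Section 4

We fix $\epsilon$ and let $k\to\infty$. All asymptotic estimates are uniform in the step size, the time and the level of the forest. Set

$$\lambda=\lceil\log k\rceil,\qquad q=\lceil4/\epsilon\rceil,\qquad\delta=\lambda^{-4},\qquad g=\lambda^q,\qquad\theta=\delta/g,$$

$$R=\lambda^5/\theta,\qquad\tau_*=R^2/\theta,\qquad\beta=\delta/\tau_*,\qquad\gamma_0=\delta\beta.$$

Apart from $q$, each of these is a fixed power of $\lambda$.

### B.1 The distribution

**Modules.** The distribution is a uniform mixture of $M$ *modules*, which use disjoint coordinates. In each module $y$ is uniform on $[k]$, and the feature vector is $(z,\gamma_0e_y)/\sqrt\lambda$. We call $z$ the *main* part and $\gamma_0e_y$ the *private* part.

A module has a set of *nodes*. Node $a$ owns two labels $a^+$ and $a^-$, a block of main coordinates, and a vector $\mu_a$ in that block. All other labels are *idle*. Given $y$, the main part is drawn as follows.

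- With probability $1/2$ we draw a *drive example*. If $y=a^\pm$, then $z=\pm2\mu_a$. If $y$ is idle, then $z=0$.
- Each *gate* of the module is used with a given probability, called its *mass*. Independently of $y$, a gate selects some nodes and places a specified vector in the block of each. It multiplies these vectors by independent uniform signs.
- With the remaining probability, $z=0$.

An *oscillator of scale $\alpha$* is a node with block $\mathbb R^3$ and two *heavy gates*, each of mass $1/10$. They select only this node, with vectors $\alpha\zeta_1$ and $\alpha\zeta_2$, where

$$\zeta_1=(-1,1,0),\qquad\zeta_2=(0,1,-1).$$

There are three kinds of modules.

*The decoy* has one node with block $\mathbb R$ and $\mu_a=\beta$. It has one gate, of mass $1/2$ and with vector $\beta$.

*The direct module* has one node, an oscillator of scale $1$ with $\mu_a=-e_1$.

*The cascades.* There is one cascade for each power of two $v\in[2,\,2\lambda^2k^{1/2-\epsilon}]$. Let $H$ be the least integer such that $\mu:=vg^{-H}\le\delta/R$. Put $v_l=\mu g^l$ and $\tau=R/\mu$. Then $v_H=v$, $\tau\le\tau_*$ and $1\le H=O(\lambda/\log\lambda)$.

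Take $\lceil k^{\epsilon/2}\rceil$ complete $\theta^{-2}$-ary trees of height $H$, with the leaves at level $0$. Each tree node has block $\mathbb R^2$. Put $f=(-1,1)$ and

$$\theta_0^-=\frac\lambda{2R},\qquad\theta_l^\pm=\theta\Big(1\pm\frac{4(H+1-l)+2}{\lambda^2}\Big)\quad(1\le l\le H).$$

The nodes and gates of the cascade are the following.

- A leaf has $\mu_a=\mu(3,4)$. It has a *down gate*, with vector $\theta_0^-e_2$ and mass $4v_0/(k\theta_0^-)$.
- A node at level $l\ge1$ has $\mu_a=\mu(1,1)$. Its *up gate* has vector $\theta_l^+e_1$ and mass $2v_l/(k\theta_l^+)$. Its *down gate* has vector $\theta_l^-e_2$ and mass $4v_l/(k\theta_l^-)$. Both gates also select a uniformly random path from a child of the node to a leaf, with vector $f$ at every node of the path.
- There are two oscillators $a_1,a_2$ of scale $\beta$. They have $\mu_{a_i}=\vartheta_i\mu(1,1,1)$, where $\vartheta_1=\theta$ and $\vartheta_2=\theta(1+0.4\lambda^{-3})$. Each has a *trigger gate*, with vector $e_1$ and mass $2v/(k\beta)$. This gate also selects a uniformly random root-to-leaf path of the forest, with vector $f$ at every node of the path.

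**The construction is valid.** We have $\theta^{-2H}=(v/\mu)^{2(1+4/q)}\le k^{(1-2\epsilon)(1+\epsilon)+o(1)}$. So a cascade has at most $k^{1-\epsilon/2}$ nodes, and almost all labels are idle. At most $k^{1-\epsilon/2}\theta^{2l}$ nodes lie at level $l$. Hence the gates other than the four heavy ones have total mass at most $k^{-\epsilon/2+o(1)}$, and all the gate masses sum to less than $1/2$.

Also $M\le\lambda$ and $\|(z,\gamma_0e_y)\|^2\le2H+O(1)\le\lambda$. Each leaf lies in $O(H)$ pairs of a gate and a path, and each pair has at most $2^{H+2}$ sign patterns. So the support of $\mathcal D$ has at most $k^2$ points.

Let row $j$ of $W_*$ have entry $1/\sqrt{kM}$ in the $j$th private coordinate of each module, and zeros elsewhere. Its rows have norm $1/\sqrt k$, and it has margin $\gamma=\gamma_0/\sqrt{kM\lambda}\ge1/(\sqrt k\log^Ck)$.

**Rescaling.** The modules use disjoint coordinates, so GD runs on them independently. Put $h=\eta/(kM\lambda)$. From now on, within a module, $x$ denotes $(z,\gamma_0e_y)$ and $V$ denotes the module's columns of $W$ divided by $\sqrt\lambda$. Logits are unchanged, and $V$ follows GD with step size $kh$. We index iterates by the *time* $t=hT$, and all times are multiples of $h$.

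Fix a typical sample. The module's empirical measure, multiplied by $M$, is within $Mk^{-5}$ of its population measure. This has two consequences.

- **(S1)** From any point, a step on the sample and a step on the population differ by at most $hk^{-4+o(1)}$ in Frobenius norm.
- **(S2)** On both trajectories, each private weight changes by at most $2h\gamma_0$ per step. So the private part contributes at most $2\gamma_0^2t$ in absolute value to any logit. This is $o(1)$ for $t\le2\tau_*$.

### B.2 Proof of Lemma 3

We first consider the decoy. Suppose that all earlier iterates have $P_j=(1+o(1))/k$. We have $\mathbb Ez=0$ and $|z|\le2\beta$. By (S1), the main weights of $a^\pm$ at time $t$ are $(\pm1+o(1))\beta t$, and all other main weights are $o(\beta t)$. By (S2), all logits are $O(\beta^2t)$, which is $o(1)$ for $t\le2\tau_*$. By induction, this description holds for all $t\le2\tau_*$. It also holds after the first step, whatever $h$ is.

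On a gate example with an idle label, one of $a^\pm$ therefore has logit $(1+o(1))\beta^2t$, while the true label has logit $o(\beta^2t)$. Such examples have probability $(1/2-o(1))/M$. This proves the bound on the error.

For the risk, suppose first that $\gamma_0^2t\le1$. In any module, condition on $y$ being idle, an event of probability $1-o(1)$. Then $y$ is uniform on at least $k/2$ labels and is independent of $z$. By Jensen's inequality, logits that depend only on $z$ have conditional risk at least $\log(k/2)$. By (S2), the private part changes the loss by at most $4$. Hence $L\ge(1-o(1))\log k$.

If $\gamma_0^2t>1$, then $T=1$. The misclassified decoy examples have loss at least $\beta^2t/2\ge\lambda^8/2$, so $L\ge\log k$. ∎

### B.3 The population dynamics of a cascade

In this subsection and the next, we fix a cascade with $hv\in[\lambda^2,2\lambda^2]$ and consider times $t\le2\tau$. Here we analyze GD on the population risk. Write $\dot w(t)=(w(t+h)-w(t))/h$.

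The module is invariant under negating the block of a node $a$ while exchanging the labels $a^\pm$ and their private coordinates. It is also invariant under automorphisms of the forest. The iterates inherit these symmetries. Thus the main part of row $a^\pm$ equals $\pm w_a$ on the block of $a$ and vanishes elsewhere, and idle rows have zero main part. Moreover, all nodes at level $l$ share one vector $w_l=(U_l,N_l)$. Define

$$c_l=\langle w_l,f\rangle=N_l-U_l,\qquad C_l=\max_{j\le l}|c_j|,\qquad C_{-1}=0.$$

Let $z_a$ be the part of $z$ in the block of $a$. The labels $a^\pm$ have *main logits* $\pm\langle w_a,z_a\rangle$. At least $k/2$ labels have main logit zero. With (S2), this gives two facts.

- **(P1)** A label has probability $O(1/k)$ if its main logit is at most $2$, or is at least $\lambda$ below that of another label.
- **(P2)** A label has probability $1-O(1/k)$ if its main logit exceeds all others by $3\lambda$.

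The signs in a gate are independent of the label, so

$$\dot w_a=\mu_a-k\,\mathbb E[P_{a^+}z_a].\tag{5}$$

Consider a gate of $a$ with mass $m$ and vector $\xi$, where $\langle w_a,\xi\rangle\ge0$. By (P1), its contribution to (5) is $-\frac{km}2(\phi-O(1/k))\xi$. Here $\phi\in[0,1]$ is the mean of $P_{a^+}$ over the examples of this gate with $z_a=+\xi$.

A node at level $l$ also appears on the paths selected by other nodes' gates. We call these examples its *load*. Their total probability is

$$O\Big(\sum_{j>l}\frac{v_j\theta^{2(j-l)}}{k\theta}+\frac{v\,\theta^{2(H-l)}}{k^{1+\epsilon/2}\beta}\Big)=O(\delta v_l/k),\tag{6}$$

because $g\theta=\delta$. Drive examples contribute $O(\mu)$ to the second term of (5). Hence $\|\dot w_l\|=O(v_l)$ at all times.

Write $\phi_l^+$ and $\phi_l^-$ for the values of $\phi$ at the up and down gates. For $l\ge1$ we have $\mu\le\delta v_l$. So, whenever $U_l,N_l\ge0$,

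$$\dot c_l=v_l\big(\phi_l^+-2\phi_l^-+O(\delta)\big).\tag{7}$$

The leaves start the cascade.

**Lemma 5.** *For $t\le0.6\tau$ we have $c_0(t)\ge\mu t/2$. At the first time after $0.6\tau$ we have $c_0\in[0.37R,0.61R]$. On $[0.6\tau,2\tau]$ we have $\dot c_0=-(1+O(\delta))\mu$.*

*Proof.* Since $\|w_0\|=O(R)$, the main logits on a leaf's drive examples are $O(\mu R)=o(1)$. By (P1), (5) and (6), $N_0$ is increasing, with

$$\dot U_0=\mu(3+O(\delta)),\qquad\dot N_0=\mu\big(4-2\phi_0^-+O(\delta)\big).$$

The main logit at the down gate is $\lambda N_0/(2R)$. For $t\le0.49\tau$ it is at most $0.99\lambda$, so $\phi_0^-=O(k^{-0.01})$. Therefore $N_0\ge1.95R$ at the end of this period.

We always have $\dot N_0\ge1.9\mu$. So for $t\ge0.6\tau$ the main logit is at least $1.07\lambda$, and $\phi_0^-=1-O(k^{-0.07})$. All three claims now follow from $\dot c_0=\mu(1-2\phi_0^-+O(\delta))$, using $\phi_0^-\in[0,1]$ in between. ∎

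Let $t_0$ be the last time at which $c_0(t)\ge\theta\mu t$. By Lemma 5, $t_0\in[0.9\tau,1.3\tau]$. Define

$$F=\theta\mu t_0\in[0.9\lambda^5,1.3\lambda^5],\qquad\Sigma=F/\lambda^2,\qquad b_l=4(H+1-l)\Sigma.$$

Then $b_l=o(\lambda^4)$, and $\theta_l^\pm\mu t_0=F\pm(b_l+2\Sigma)$ for $l\ge1$.

The next lemma says that a node simply drifts for as long as lower levels cover it.

**Lemma 6.** *Let $a$ be a node at level $l\ge1$, and put $\bar\theta=\theta_l^+$. Alternatively let $a=a_i$, and put $l=H+1$ and $\bar\theta=\vartheta_i$. Suppose that $s\le2\tau$ and that $C_{l-1}(t)\ge\bar\theta\mu t+2\lambda$ on $[0.6\tau,s)$. Then $w_a(t)=t\mu_a+O(\delta)$ for $t\le s$. Moreover, $P_{a^\pm}=O(1/k)$ on every example for $t<s$.*

*Proof.* Assume inductively that $\|w_a(t)-t\mu_a\|\le1/2$. The vectors $f,\zeta_1,\zeta_2$ are orthogonal to the relevant $\mu_a$. So the main logits of $a^\pm$ are at most $1$ on the load and on the heavy gates. They are $o(1)$ on drive examples.

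On the remaining gates of $a$, they are at most $\bar\theta\mu t+1$, and some other label has main logit $C_{l-1}$. If $\bar\theta\mu t\le1$, then (P1) applies. Otherwise $C_{l-1}\ge\bar\theta\mu t+2\lambda$. This holds by assumption for $t\ge0.6\tau$, and by $c_0\ge\mu t/2$ for earlier times. So (P1) applies again.

Thus $P_{a^\pm}=O(1/k)$ everywhere, and (5) gives $\|\dot w_a-\mu_a\|=O(\mathbb E\|z_a\|)=O(\beta)$. Summing over time gives a deviation $O(\beta\tau)=O(\delta)$, which closes the induction. ∎

**Lemma 7 (Cascade).** *There are times $s_0,\dots,s_H$ such that the intervals $I_l=[s_l,s_l+\lambda^4/v_l]$ are nested inside $[0.6\tau,1.4\tau]$, and $\theta\mu t=F+o(1)$ on $I_0$. For each $l$:*

*(a) $C_l\ge F+b_l$ on $[0.6\tau,s_l]$;*

*(b) $c_l(s_l)=F+b_l+O(\lambda^2)$, and $\dot c_l=-(1+O(\delta))v_l$ on $I_l$;*

*(c) $C_{l-1}\le F-b_l$ on $I_l$.*

*Proof.* Let $s_0$ be the last time at which $c_0\ge F+b_0$. Lemma 5 gives (a) and (b), and (c) is trivial. Every $t\in I_0$ satisfies $|t-t_0|\le\lambda^4/\mu=o(\tau)$. Hence $\theta\mu t=F+o(1)$ on $I_0$.

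Assume the statement for $l-1$, and recall that $b_{l-1}=b_l+4\Sigma$. By (a), Lemma 6 applies to level $l$ with $s=s_{l-1}$. So $w_l(s_{l-1})=\mu s_{l-1}(1,1)+O(\delta)$, and $c_l(s_{l-1})=O(\delta)$.

During $I_{l-1}$, the vector $w_l$ moves by $O(g\lambda^4)=O(1/\theta)$. Hence $U_l$ and $N_l$ stay positive, and throughout $I_{l-1}$ the main logits at the up and down gates are

$$\theta_l^+U_l=F+b_l+2\Sigma+O(1),\qquad\theta_l^-N_l=F-b_l-2\Sigma+O(1).$$

Parametrize $I_{l-1}$ by $\omega=v_{l-1}(t-s_{l-1})\in[0,\lambda^4]$. One step increases $\omega$ by $o(\Sigma)$. By (b) and (c) for $l-1$,

$$c_{l-1}=F+b_l+4\Sigma-\omega+o(\Sigma)>0,\qquad C_{l-2}\le F-b_l-4\Sigma.$$

Now (P1) and (P2) determine the two gates, up to errors $O(1/k)$:

- $\phi_l^+=0$ for $\omega\le\Sigma$, and $\phi_l^+=1$ for $\omega\ge3\Sigma$;
- $\phi_l^-=0$ for $\omega\le2b_l+5\Sigma$, and $\phi_l^-=1$ for $\omega\ge2b_l+7\Sigma$.

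By (7), the slope of $c_l/g$ as a function of $\omega$ is $\phi_l^+-2\phi_l^-+O(\delta)$. Up to errors $o(\Sigma)$, it follows that:

- $c_l/g\le\omega$ throughout;
- $c_l/g\ge\omega-3\Sigma$ for $3\Sigma\le\omega\le2b_l+5\Sigma$;
- $c_l/g\ge2b_l$ for $2b_l+5\Sigma\le\omega\le2b_l+7\Sigma$.

In particular, $c_l\ge g\Sigma/3>2F$ from $\omega=3.5\Sigma$ up to the first time with $\omega\ge2b_l+7\Sigma$. From then on, the slope is $-1+O(\delta)$.

Let $s_l$ be the last time in $I_{l-1}$ at which $c_l\ge F+b_l$. At this time $2b_l+7\Sigma\le\omega\le4b_l+15\Sigma=o(\lambda^4)$. The interval $I_l$ has length $\lambda^4/g$ in the variable $\omega$, so $I_l\subseteq I_{l-1}$.

Part (b) follows because one step changes $c_l$ by $O(hv_l)=O(\lambda^2)$. Its constants come directly from (7), so they do not grow with $l$. Part (c) follows from the displayed bounds on $c_{l-1}$ and $C_{l-2}$. For (a), the induction hypothesis covers the times up to $s_{l-1}$. After that, $c_{l-1}\ge F+b_l$ while $\omega\le3.5\Sigma$, and $c_l\ge F+b_l$ from then until $s_l$. ∎

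For an oscillator $a$ of scale $\alpha$, put $J=kh\alpha/20$. Consider the restrictions of all $k$ rows to the block of $a$. We say that the oscillator is in

- *state 1* if rows $a^\pm$ equal $\mp J\zeta_1$ and all other rows vanish;
- *state 2* if rows $a^\pm$ equal $\pm J\zeta_2$ and all other rows vanish.

In both cases we allow an error $o(J)$ in each row.

The falling logit $c_H$ might land almost exactly on the trigger logit of one oscillator. It cannot do so for both, which is why there are two.

**Lemma 8.** *There is a time $t_1\le1.4\tau$ before which both oscillators have $P_{a_i^\pm}=O(1/k)$ on every example. One of them is in state 1 at time $t_1+2h$ or $t_1+3h$.*

*Proof.* On $I_H$ we have $\vartheta_i\mu t=F_i+o(1)$, where $F_1=F$ and $F_2=F(1+0.4\lambda^{-3})$. Thus $F_2-F_1\in[0.36\lambda^2,0.52\lambda^2]$. On this interval, $c_H$ falls by at least $0.9\lambda^2$ per step, from at least $F+4\Sigma$ to below $F-\Sigma$. It stays positive, and $C_{H-1}\le F-4\Sigma$.

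Let $t_1$ be the first time in $I_H$ at which $c_H\le F_2+0.1\lambda^2$. Lemma 6 applies to both oscillators with $s=t_1$, which proves the first claim.

If $c_H(t_1)\le F_2-0.1\lambda^2$, put $a=a_2$ and $t^*=t_1$. Otherwise $c_H(t_1)\ge F_1+0.26\lambda^2$ and $c_H(t_1+h)\le F_1-0.28\lambda^2$. In that case put $a=a_1$ and $t^*=t_1+h$.

In both cases, Lemma 6 gives $w_a(t^*)=t^*\mu_a+O(\delta)$. At time $t^*$, (P2) applies to $a$ on its trigger gate, and (P1) applies to $a$ on all other examples. By (5),

$$w_a(t^*+h)=(t^*+h)\mu_a-\kappa e_1+O(\delta),\qquad\beta\kappa=(1+o(1))hv\ge0.9\lambda^2.$$

The main logit at the first heavy gate is now $\beta\kappa+o(1)$. At the second heavy gate it is $o(1)$.

In the next step, the first heavy gate therefore moves $w_a$ by $-(1-O(1/k))J\zeta_1$. The current value of $w_a$ and all other contributions are polylogarithmic, while $J\ge k^{1/2+\epsilon-o(1)}$. So $a$ is in state 1 at time $t^*+2h$. ∎

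### B.4 From the population to the sample

**Lemma 9.** *On a typical sample, one of the oscillators is in state 1 at some time $t\le2\tau$.*

*Proof.* Let $V(t)$ be the population iterate at a time $t<t_1$. We bound $\|\mathbb E[P_jxx^\top]\|$ at $V(t)$ for each label $j$.

In a cascade, $\mathbb E\|x\|^2=O(\beta^2)$. So the examples with $P_j=O(1/k)$ contribute $O(\beta^2/k)$. By (P1) and Lemma 8, this accounts for all examples unless $j$ belongs to a tree node $a$. If it does, and $a$ is at level $l$, then only the examples with $z_a\ne0$ remain. They are of three types.

- Drive examples contribute $O((\mu^2+\gamma_0^2)/k)$.
- The load contributes $O(\delta\lambda v_l/k)$, by (6).
- Each gate of $a$ has mass $O(v_l/(k\theta_l^\pm))$. Its second moment matrix is block diagonal, because the signs are independent. The block of $a$ has norm $(\theta_l^\pm)^2$, the block of each descendant has norm at most $2\theta^2$, and the private block has norm at most $\gamma_0^2$. So the gate contributes $O(\theta v_l/k)$.

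Since $h\le\lambda^2$ and $hv_l\le2\lambda^2$, inequality (2) shows that $kh\|\nabla^2L\|=O(1/\lambda)$ at $V(t)$. Within Frobenius distance $1/\lambda$ of $V(t)$, the probabilities change by a factor of at most $2$, so the same estimate holds. The population gradient step is therefore nonexpansive on this ball.

By (S1) and induction, the sample and population iterates are within $k^{-4+o(1)}$ of each other up to time $t_1$. Everywhere, the population step is Lipschitz with constant $1+kh\lambda=k^{1+o(1)}$. After at most three more steps, the distance is therefore at most $k^{-1+o(1)}=o(J)$. Now apply Lemma 8. ∎

### B.5 Proof of Lemma 4

**Lemma 10.** *Let $h\ge k^{-1/2+\epsilon}$ and let the sample be typical. If an oscillator is in state 1 after $T'$ steps, then (4) holds for all $T'\le T\le k^{1/2-\epsilon}$.*

*Proof.* We have $\alpha J\ge\sqrt k$. By (S2), the private contributions to the logits are $o(\alpha J)$ for all $T\le\sqrt k$.

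Recall that $\|\zeta_i\|^2=2$ and $\langle\zeta_1,\zeta_2\rangle=1$. In state 1, at each point $z=\pm\alpha\zeta_i$, the label $a^\mp$ therefore exceeds all others by at least $\alpha J/2$. It has probability $1-O(1/k)$. Each of these four points has mass $1/20$, and the label terms in the population gradient cancel by sign symmetry. So the heavy gates move the rows $a^\pm$ by $\pm J(\zeta_1+\zeta_2)$, up to an error $O(J/k)$ in every row. This produces state 2.

In state 2 the label $a^\pm$ wins at $z=\pm\alpha\zeta_i$. The motion is reversed, which restores state 1.

The only other contributions to this block come from drive examples, the trigger gate if there is one, and (S1). Together they are $O(h\sqrt k)$ per row and per step, since $v/\beta\le\sqrt k$. Over $k^{1/2-\epsilon}$ steps, all errors sum to $O(hk^{1-\epsilon})=o(J)$. So the alternation persists.

In either state, every heavy example of $a$ with an idle label is misclassified and has loss at least $\sqrt k/2$. These examples have probability $(1/5-o(1))/M$, which gives (4). ∎

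**Proof of Lemma 4.** The hypotheses imply $h\ge k^{-1/2+\epsilon}$.

If $h\le\lambda^2$, some cascade has $hv\in[\lambda^2,2\lambda^2]$. By Lemma 9, one of its oscillators is in state 1 by time $2\tau_*<hT$. Lemma 10 gives (4).

If $h>\lambda^2$, we use the direct module. After one population step, the main parts of rows $a^\pm$ are $\mp he_1$, and all other main parts vanish. The private part of row $j$ is $h\gamma_0(e_j-\mathbf 1/k)$. By (S1), the logits on the sample trajectory differ from the resulting ones by at most $hk^{-2}$.

At $z=\pm\zeta_1$, the label $a^\pm$ leads by $(1-o(1))h$, so it has probability $1-O(1/k)$.

At $z=\pm\zeta_2$, the logits of the wrong labels are within $2hk^{-2}$ of one another. They are also at least $h\gamma_0^2/2$ below the logit of the true label. Each wrong label therefore has probability $O(1/k)$, by the first fact if $h\le k^2$ and by the second otherwise.

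After the second step, the rows $a^\pm$ thus equal $\mp J\zeta_1$ on the block of $a$ and all other rows vanish there, up to errors $O(h)=o(J)$. This is state 1, and Lemma 10 applies. ∎

### B.6 Proof of Theorem 2

The support of $\mathcal D$ has at most $k^2$ points. So the expected $\ell_1$ distance between $\mathcal D$ and the empirical distribution is at most $\sqrt{k^2/n}\le k^{-6}$. By Markov's inequality, the sample is typical with probability at least $1-1/k$. This event does not depend on $\eta$ or $T$. On it, Lemmas 3 and 4 cover every $\eta>0$ and every $1\le T\le k^{1/2-\epsilon}$. ∎

## C Proofs for Section 5

**Proof of Corollary 1.** For these margins, the bound of Theorem 1 is $\tilde O(k^{1/4}/\sqrt T+k/n)$. This gives the first claim. The second is Theorem 2. ∎

**Proof of Corollary 2.** The update is the Frank–Wolfe method over the set $\{W:\max_j\|W^j\|\le s\}$. For a convex function that is $1$-smooth in some norm, on a set of diameter $\Delta$ in that norm, its optimization error after $T\ge1$ steps is at most $2\Delta^2/(T+2)$ (Jaggi, 2013, Theorem 1).

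By the variance formula in Section 2.1, $\hat L$ is $1$-smooth in the norm $\max_j\|V^j\|$. The set has diameter $2s$ in this norm. It contains $2\gamma^{-1}\log(k)W_*$, whose empirical risk is at most $1/k$. Hence

$$\hat L(W_T)\le\frac1k+\frac{8s^2}{T+2}.$$

Finally, $s=\operatorname{polylog}k$ and $\|W_T\|_F\le s\sqrt k$, so (3) completes the proof. ∎
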